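# On the Exact Error Exponents of Distributed Hypothesis Testing over AWGN Channels with Dependent Observations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study distributed hypothesis testing (DHT) in which $K$ nodes with dependent observations report to a decision center over AWGN channels under expected power constraints. Two classes of encoders are considered. (i) For encoders that depend only on the empirical distribution, we determine the optimal Bayesian error exponent and the whole region of type-I and type-II exponents. The result holds for all strictly positive hypotheses, for all two-node problems with a common support, and for almost all hypotheses on any other common support. The exponent is never smaller than the one stated to be optimal by Tong, Xu and Huang (2023), and it can be larger by an arbitrary factor, so their converse fails for dependent observations. (ii) For unrestricted encoders, we prove single-letter inner and outer bounds that coincide on an explicit rectangle of exponents. They also give the exact Bayesian exponent, at all powers, on an open set of dependent hypotheses.

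**Keywords:** hypothesis testing; distributed system; error exponent; AWGN channel; method of types

## 1. Introduction

In distributed hypothesis testing (DHT), several nodes observe different components of the same data, and a decision center must identify the generating distribution from their messages [2,3]. Exact error exponents are rare when the components are dependent. A message then carries information both about the hypothesis and about the fluctuations at the other nodes, and a converse has to account for both.

Tong, Xu and Huang [1] formulated a type-based version of this problem over additive white Gaussian noise (AWGN) channels. In their scheme, a node with a typical empirical distribution (type) sends its local decision by binary phase shift keying (BPSK). A node with an atypical type sends that type at very high power. Their Theorem 3 states that the optimal exponent is a quantity $E^\odot$ obtained from a genie-aided argument. Our starting point is that a BPSK signal also certifies, with super-exponential reliability, that the sender's type is typical. For dependent observations this certificate is useful, and $E^\odot$ does not account for it.

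This paper makes two contributions. First, Section 4 determines the exact type-based exponent and the full trade-off between the two errors (Theorem 1). The priors are arbitrary, and nodes may have the same marginal under both hypotheses. Proposition 4 shows that the exact exponent is at least $E^\odot$, and that their ratio is unbounded already for two binary nodes. The converse couples the data under the two hypotheses, so that the power constraint controls the distance between the coupled codewords.

Second, Section 5 removes the type-based restriction (Theorem 2). We obtain exact single-letter results on a rectangle of exponents, and at all powers for weakly dependent observations. In the latter case, finite power suffices to attain the centralized Chernoff information, which type-based encoders generically cannot attain even over noiseless channels.

## 2. Problem Formulations

Let $[K]=\{1,\dots,K\}$, and let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_K$ be finite. Under hypothesis $\mathsf H_i$, which has prior $\pi_i>0$, the data $\mathbf X$ consist of $n$ i.i.d. samples from $P^{(i)}$, $i=0,1$. Node $k$ observes the $k$-th components $\mathbf X_k$. As in [1], the two distributions have a common support $\mathcal S\subseteq\mathcal X$.

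We write $\mathcal P_{\mathcal S}$ for the set of distributions concentrated on $\mathcal S$. For $Q\in\mathcal P_{\mathcal S}$, we denote by $Q_k$ its $k$-th marginal and by $Q_\omega$ its joint marginal on $\omega\subseteq[K]$, and we set $D_i(Q)\triangleq D(Q\|P^{(i)})$. Pairs of distributions are written as $\mathbf P=(P^{(0)},P^{(1)})$, $\mathbf Q=(Q^{(0)},Q^{(1)})$, and so on. The type of a sequence $\mathbf x$ is $\hat P_{\mathbf x}$. Logarithms are natural.

### 2.1. Type-Based Hypothesis Testing over AWGN Channels

Node $k$ sends a vector $g_k(\mathbf X_k)\in\mathbb R^m$ that depends only on $\hat P_{\mathbf X_k}$, where $n/m\to\mu\in(0,\infty)$. The center receives $g_k(\mathbf X_k)+\mathbf Z_k$ for all $k$ and outputs a decision $\hat{\mathsf H}$. The noises $\mathbf Z_k\sim\mathcal N(0,\sigma_k^2\mathbf I_m)$ are independent of each other and of the data. For given $p_k>0$, the power constraints are

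$$\frac1m\sum_{i=0}^1\pi_i\,\mathbb E\big[\|g_k(\mathbf X_k)\|^2\,\big|\,\mathsf H_i\big]\le p_k,\qquad k\in[K].\tag{1}$$

The channels enter our results only through

$$s_k\triangleq\frac{p_k}{2\pi_0\pi_1\mu\sigma_k^2}.\tag{2}$$

Let $\alpha_i\triangleq\mathbb P(\hat{\mathsf H}\ne\mathsf H_i\mid\mathsf H_i)$. A pair $(E_0,E_1)\in[0,\infty)^2$ is *achievable* if some sequence of schemes satisfies $\liminf_n-\frac1n\log\alpha_i\ge E_i$ for $i=0,1$. We denote the set of achievable pairs by $\mathcal R^{\rm type}$, and the infimum of $\pi_0\alpha_0+\pi_1\alpha_1$ at sample size $n$ by $\varepsilon_n^{\rm type}$.

### 2.2. Unrestricted Hypothesis Testing over AWGN Channels

In the second problem, $g_k:\mathcal X_k^n\to\mathbb R^m$ may be any map satisfying (1). This permits quantization, binning and joint source–channel coding at positive rates. The corresponding quantities are denoted by $\mathcal R^{\rm all}$ and $\varepsilon_n^{\rm all}$.

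## 3. Related Works

For noiseless zero-rate links, the trade-off between the two exponents and the role of marginal types were studied in [3–5]. At positive rates, single-letter Stein exponents are known for testing against independence [2], against conditional independence [6], and, recently, against dependence [7]. Bounds on the trade-off appear in [8].

For discrete noisy channels, inner bounds on the trade-off are given in [9,10], and [10] determines it for one node without side information. Bounhar, Sarkiss and Wigger [11] determine the Stein exponent for one sensor with side information at the center, under a sublinear expected cost. Their sensor also signals atypicality by a rare, expensive transmission. Rare high-power transmissions are an established tool for Gaussian channels with feedback as well [12].

The closest work is [1]. For equal priors and $P_k^{(0)}\ne P_k^{(1)}$ for all $k$, its Theorem 3 asserts that the optimal type-based exponent is $E^\odot=\min_{\omega\subseteq[K]}E_\omega^\odot$, where

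$$E^\odot_\omega=\min_{\{R_k\}_{k\in\omega},\,\{\theta_k\}_{k\notin\omega}}\ \max_{i=0,1}\Big\{\min_{Q:\,Q_k=R_k,\,k\in\omega}D_i(Q)+\sum_{k\notin\omega}\frac{(\theta_k-(-1)^i\sqrt{p_k})^2}{2\mu\sigma_k^2}\Big\}.\tag{3}$$

The two-regime encoder used below is theirs, with a different high-power codebook. Their intermediate expression (A12) already contains the marginal constraints that we need, but these constraints are later relaxed to obtain (3). The new elements here are the matching converse, the separation from (3), the full region, and the results for unrestricted encoders.

## 4. Type-Based Hypothesis Testing over AWGN Channels

Errors arise when data of type $Q^{(0)}$ under $\mathsf H_0$ are confused with data of type $Q^{(1)}$ under $\mathsf H_1$. At each node, this can happen in three ways.

**Definition 1.** *A pattern is a vector $\tau\in\{0,+,-\}^K$. Let $\omega_\tau\triangleq\{k:\tau_k=0\}$ and $s_\tau\triangleq\sum_{k\notin\omega_\tau}s_k$. For $\mathbf U\in\mathcal P_{\mathcal S}^2$, let $\mathcal F_\tau(\mathbf U)$ be the set of $\mathbf Q\in\mathcal P_{\mathcal S}^2$ such that, for every $k$,*

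$$\begin{cases}Q_k^{(0)}=Q_k^{(1)},&\text{if }\tau_k=0,\\ (Q_k^{(0)},Q_k^{(1)})=(U_k^{(0)},U_k^{(1)}),&\text{if }\tau_k=+,\\ (Q_k^{(0)},Q_k^{(1)})=(U_k^{(1)},U_k^{(0)}),&\text{if }\tau_k=-.\end{cases}\tag{4}$$

*We abbreviate $\mathcal F_\tau\triangleq\mathcal F_\tau(\mathbf P)$.*

**Definition 2.** *Let $\mathcal A=(\mathcal A_\tau)_\tau$ be a family of compact subsets of $\mathcal P_{\mathcal S}^2$. The region $\mathcal R(\mathcal A)$ consists of all $(E_0,E_1)\in[0,\infty)^2$ such that*

$$\sqrt{E_0-D_0(Q^{(0)})}+\sqrt{E_1-D_1(Q^{(1)})}\le\sqrt{s_\tau}\tag{5}$$

*for every $\tau$ and every $\mathbf Q\in\mathcal A_\tau$ with $D_0(Q^{(0)})<E_0$ and $D_1(Q^{(1)})<E_1$. With $\min\varnothing=\infty$, we also define $E(\mathcal A)\triangleq\min_\tau E_\tau(\mathcal A)$, where*

$$E_\tau(\mathcal A)\triangleq\min_{\mathbf Q\in\mathcal A_\tau,\ \theta\in[0,1]}\max\big\{D_0(Q^{(0)})+\theta^2s_\tau,\ D_1(Q^{(1)})+(1-\theta)^2s_\tau\big\}.\tag{6}$$

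For $a,b>0$, we have $\sqrt a+\sqrt b>\sqrt s$ exactly when some $\theta\in[0,1]$ satisfies $\theta^2s<a$ and $(1-\theta)^2s<b$. Hence, for $E\ge0$,

$$(E,E)\in\mathcal R(\mathcal A)\iff E\le E(\mathcal A).\tag{7}$$

Note also that $E_\tau(\mathcal A)\ge s_\tau/4$. Each $E_\tau(\mathcal F)$ is a finite-dimensional convex program. The all-zero pattern gives the noiseless type-based exponent, denoted by $E^*$ in [1].

When $\mathcal S$ is not a product set, the constraints (4) may be infeasible. We exclude only the borderline cases.

**Definition 3.** *Let $\Lambda_\tau\triangleq\{\mathbf U:\mathcal F_\tau(\mathbf U)\neq\varnothing\}$. The pair $\mathbf P$ is regular if, for every $\tau$ with $|\omega_\tau|\ge2$, either $\mathbf P\notin\Lambda_\tau$ or $\Lambda_\tau$ contains a neighborhood of $\mathbf P$ in $\mathcal P_{\mathcal S}^2$.*

Regularity holds in the following cases.

- If $\mathcal S$ is a product set, every pair is regular, because product distributions solve (4). This covers all strictly positive hypotheses.
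- If $K\le2$, every pair is regular. Only the all-zero pattern can need checking, and for it $\Lambda_\tau=\mathcal P_{\mathcal S}^2$.
- For any $\mathcal S$, almost every pair is regular. Each $\Lambda_\tau$ is a projection of a polytope, so the irregular pairs lie in finitely many hyperplanes.

**Theorem 1.** *For every $\mathbf P$, we have $\mathcal R(\mathcal F)\subseteq\mathcal R^{\rm type}$. If $\mathbf P$ is regular, then*

$$\mathcal R^{\rm type}=\mathcal R(\mathcal F)\qquad\text{and}\qquad\lim_{n\to\infty}-\frac1n\log\varepsilon_n^{\rm type}=E(\mathcal F).\tag{8}$$

Sections 4.1 and 4.2 prove achievability, and Section 4.3 proves the converse.

### 4.1. The Coding Strategy for Distributed Nodes

Let $\mathcal M_k^{(i)}\triangleq\{R:\|R-P_k^{(i)}\|_\infty\le n^{-1/4}\}$. Node $k$ computes a *label* $b_k(\mathbf x)$. The label is $0$ if $\hat P_{\mathbf x_k}\in\mathcal M_k^{(0)}$, it is $1$ if $\hat P_{\mathbf x_k}\in\mathcal M_k^{(1)}\setminus\mathcal M_k^{(0)}$, and it is $\mathsf c$ otherwise. The node also forms a *report* $r_k$. In this section the report is the type $\hat P_{\mathbf x_k}$, and in Section 5 it is the sequence $\mathbf x_k$.

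The two low-power amplitudes are

$$a_{k,0}\triangleq-\sqrt{(1-\tfrac1n)p_k\pi_1/\pi_0},\qquad a_{k,1}\triangleq\sqrt{(1-\tfrac1n)p_k\pi_0/\pi_1}.$$

If $P_k^{(0)}=P_k^{(1)}$, the label $1$ never occurs, and we set $a_{k,0}=0$ instead.

Fix an integer $J\ge4|\mathcal X|^{2\mu+2}$ and any sequence $\lambda_n\to\infty$ with $\lambda_n\le n$. Let $c_k$ map the reports into $\{1,\dots,J\}^m$ so that distinct reports have images at Hamming distance at least $m/2$. The encoder is

$$g_k(\mathbf x_k)\triangleq\begin{cases}a_{k,b_k}\cdot(1,\dots,1),&b_k\in\{0,1\},\\ \lambda_n\,c_k(r_k),&b_k=\mathsf c.\end{cases}\tag{9}$$

**Proposition 1.** *For either kind of report and all large $n$, the maps $c_k$ exist and (9) satisfies (1). Moreover, nearest-codeword decoding recovers the set $\{k:b_k=\mathsf c\}$ and the reports of its members, except with probability $e^{-n\beta_n}$ for some $\beta_n\to\infty$.*

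**Proof.** See Appendix A. □

The peak power $J^2\lambda_n^2$ may therefore grow arbitrarily slowly.

### 4.2. Decision Rule and Achievable Error Exponents

Let $\hat\omega$ be the decoded set of nodes with label $\mathsf c$. Call $\mathbf x'\in\mathcal S^n$ *compatible* if its set of nodes with label $\mathsf c$ is $\hat\omega$ and its reports on $\hat\omega$ are the decoded ones. For $k\notin\hat\omega$, define

$$Y_k\triangleq\frac{1}{m\sqrt{2\mu\sigma_k^2}}\sum_{t=1}^m[g_k(\mathbf X_k)+\mathbf Z_k]_t,\qquad \xi_k(\mathbf x')\triangleq\frac{a_{k,b_k(\mathbf x')}}{\sqrt{2\mu\sigma_k^2}}.$$

Given a target $(E_0,E_1)$ and $\epsilon>0$, the center decides $\mathsf H_0$ if and only if some compatible $\mathbf x'$ satisfies

$$D_0(\hat P_{\mathbf x'})+\|Y-\xi(\mathbf x')\|^2\le E_0-\epsilon.\tag{10}$$

**Proposition 2.** *If $(E_0,E_1)\in\mathcal R(\mathcal F)$, then (9) and (10) give $\liminf_n-\frac1n\log\alpha_i\ge E_i-\epsilon$ for $i=0,1$.*

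**Proof.** See Appendix B. □

Letting $\epsilon$ tend to zero sufficiently slowly with $n$ yields $\mathcal R(\mathcal F)\subseteq\mathcal R^{\rm type}$.

### 4.3. The Converse Result

Fix any sequence of schemes satisfying (1). Let $e_i(\mathbf x)\triangleq\mathbb P(\hat{\mathsf H}\ne\mathsf H_i\mid\mathbf X=\mathbf x)$, and let

$$\rho(\mathbf x,\mathbf x')\triangleq\sum_{k=1}^K\frac{\|g_k(\mathbf x_k)-g_k(\mathbf x_k')\|^2}{2n\sigma_k^2}.$$

The first lemma shows that reliable decisions need distant codewords, while the power constraint keeps the codewords close on average.

**Lemma 1.** *(a) Let $\gamma_0,\gamma_1>0$. If data $\mathbf x^{(0)},\mathbf x^{(1)}\in\mathcal S^n$ satisfy $e_i(\mathbf x^{(i)})\le e^{-n\gamma_i}$ for $i=0,1$ and all large $n$, then*

$$\sqrt{\gamma_0}+\sqrt{\gamma_1}\le\liminf_n\sqrt{\rho(\mathbf x^{(0)},\mathbf x^{(1)})}.$$

*(b) For any coupling of $\mathbf X_k\sim(P_k^{(0)})^n$ and $\mathbf X_k'\sim(P_k^{(1)})^n$,*

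$$\mathbb E\,\frac{\|g_k(\mathbf X_k)-g_k(\mathbf X'_k)\|^2}{2n\sigma_k^2}\le\frac{\mu m}{n}\,s_k.$$

**Proof.** See Appendix C. □

An encoder may assign very distant codewords to neighboring types. We therefore need joint types that satisfy the constraints (4) exactly. The second lemma provides them.

**Lemma 2.** *Suppose that $\Lambda_\tau$ contains a neighborhood of $\mathbf P$, and let $\mathbf Q\in\mathcal F_\tau$. There is an integer $L\ge1$ with the following properties.*

*(a) Let $\epsilon\in(0,1)$, and let $\mathbf U_n\to\mathbf P$ be pairs of $n$-types on $\mathcal S$ with $nU_n^{(0)}\equiv nU_n^{(1)}\pmod L$ entrywise. For all large $n$, there is a pair of $n$-types $\mathbf V_n\in\mathcal F_\tau(\mathbf U_n)$ with $\|V_n^{(i)}-Q^{(i)}\|_1\le3\epsilon$ for $i=0,1$.*

*(b) The types $\hat U^{(0)},\hat U^{(1)}$ of $n$ i.i.d. samples from $P^{(0)},P^{(1)}$ can be coupled so that $n\hat U^{(0)}\equiv n\hat U^{(1)}\pmod L$ with probability tending to one.*

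**Proof.** See Appendix D. □

For unrestricted encoders, the relevant sets require agreement of the *joint* marginals on $\omega_\tau$:

$$\mathcal G_\tau\triangleq\big\{\mathbf Q\in\mathcal F_\tau:\ Q^{(0)}_{\omega_\tau}=Q^{(1)}_{\omega_\tau}\big\}.\tag{11}$$

**Proposition 3.** *Let $E_0,E_1\ge0$, and suppose that $\alpha_i\le e^{-nE_i+o(n)}$, $i=0,1$, along some infinite set of sample sizes.*

*(a) For arbitrary encoders, $(E_0,E_1)\in\mathcal R(\mathcal G)$.*

*(b) If the encoders are type-based and $\mathbf P$ is regular, then $(E_0,E_1)\in\mathcal R(\mathcal F)$.*

**Proof.** See Appendix E. □

Propositions 2 and 3 give the region in (8). The Bayesian error is within constant factors of $\max\{\alpha_0,\alpha_1\}$, and Proposition 3 applies along subsequences, so (7) gives the limit in (8). This proves Theorem 1.

### 4.4. Comparison with the Genie-Aided Exponent

**Proposition 4.** *Let $\pi_0=\pi_1=1/2$.*

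*(a) We have $E(\mathcal F)\ge E^\odot$, with equality if both hypotheses are product distributions.*

*(b) For $0<\delta\le1/4$, let $K=2$, $s_1=4$, $s_2=4\delta^2$, and*

$$P^{(0)}=\begin{pmatrix}\frac{1-3\delta}2&\delta\\2\delta&\frac{1-3\delta}2\end{pmatrix},\qquad P^{(1)}=\begin{pmatrix}\frac{1-3\delta}2&2\delta\\ \delta&\frac{1-3\delta}2\end{pmatrix},$$

*with rows indexed by $x_1\in\{0,1\}$ and columns by $x_2\in\{0,1\}$. Then*

$$E^\odot\le2\delta^2\qquad\text{and}\qquad E(\mathcal F)\ge\delta/24.\tag{12}$$

**Proof.** See Appendix F. □

This example satisfies all the assumptions of [1]. It contradicts Theorem 3 there whenever $\delta<1/48$, and the ratio $E(\mathcal F)/E^\odot$ tends to infinity as $\delta\to0$. For equal priors, (9) meets the power constraint under each hypothesis separately, so the contradiction persists under that stricter reading of the constraint.

The step that fails is in Appendix H of [1], where an encoder that knows both the hypothesis and its own type is replaced by a function of the hypothesis alone. Given the hypothesis, that type can still be informative about the other nodes' types, so the replacement loses information.

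**Remark 1.** *The symbol $-$ in (4) cannot be omitted: there are strictly positive hypotheses for which $(0,-)$ is the only minimizing pattern. Regularity cannot be omitted from Theorem 1 either. Appendix G gives both examples.*

## 5. Unrestricted Hypothesis Testing over AWGN Channels

We now let a node with label $\mathsf c$ report its entire sequence. The center then learns the joint type of all such nodes, which leads to the following sets.

**Definition 4.** *Let $\mathcal I_\tau$ be the set of $\mathbf Q\in\mathcal F_\tau$ for which some $\omega\subseteq\omega_\tau$ satisfies*

$$Q_\omega^{(0)}=Q_\omega^{(1)}\qquad\text{and}\qquad Q_k^{(0)}=Q_k^{(1)}\in\{P_k^{(0)},P_k^{(1)}\}\ \text{ for all }k\in\omega_\tau\setminus\omega.$$

*In addition, let $\Delta_i\triangleq\min_kD(P_k^{(1-i)}\|P_k^{(i)})$ for $i=0,1$.*

These sets are compact, and $\mathcal G_\tau\subseteq\mathcal I_\tau\subseteq\mathcal F_\tau$. The next theorem needs no regularity assumption.

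**Theorem 2.** *(a) We have $\mathcal R(\mathcal I)\subseteq\mathcal R^{\rm all}\subseteq\mathcal R(\mathcal G)$.*

*(b) The three regions coincide on $[0,\Delta_0]\times[0,\Delta_1]$. In particular, if $E(\mathcal G)\le\min\{\Delta_0,\Delta_1\}$, then*

$$\lim_{n\to\infty}-\frac1n\log\varepsilon_n^{\rm all}=E(\mathcal G).\tag{13}$$

*(c) There is an open set $\mathcal O$ of strictly positive pairs on which (13) holds for all powers, noise variances, priors and $\mu$. It contains every pair of strictly positive product distributions with $P_k^{(0)}\ne P_k^{(1)}$ for all $k$.*

**Proof.** See Appendix H. □

Let $C\triangleq\min_Q\max_iD_i(Q)$ be the Chernoff information, which is the optimal exponent when the center sees all the data [13].

**Corollary 1.** *Suppose that $\mathbf P\in\mathcal O$ and $s_k\ge4C$ for all $k$. Then the optimal unrestricted exponent equals $C$. If $\ell\triangleq\log(P^{(1)}/P^{(0)})$ is not of the form $\sum_kf_k(x_k)$, the optimal type-based exponent is at most $E^*<C$ at every power.*

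**Proof.** The all-zero pattern has $E_\tau(\mathcal G)=C$, and every other pattern has $E_\tau(\mathcal G)\ge s_\tau/4\ge C$. The first claim follows from (13).

If $\ell$ is not additive, there is a vector $h\in\mathbb R^{\mathcal X}$ with all marginals zero and $\langle h,\ell\rangle>0$. By [13, Section 11.9], $D_0(Q)=D_1(Q)=C$ for some $Q\propto(P^{(0)})^{1-t}(P^{(1)})^t$ with $t\in(0,1)$. At $u=0$, the derivatives of $D_0(Q-uh)$ and $D_1(Q+uh)$ are $-t\langle h,\ell\rangle$ and $-(1-t)\langle h,\ell\rangle$. Both are negative, and $Q\pm uh$ have the same marginals, so $E^*<C$. Finally, the type-based exponent is $E(\mathcal F)\le E^*$ by Theorem 1. □

## 6. Discussion

A node contributes in two ways. Its BPSK signal adds $s_k$ to $s_\tau$, and this contribution vanishes with the power. Its certificate of typicality imposes the constraints (4) at every positive power. The second effect does not change the Bayesian exponent for independent observations, but it dominates in Proposition 4(b).

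Corollary 1 also shows that the center need not reconstruct typical data to match centralized performance. With equal priors and $s_k=4C$, each link has capacity $\frac1{2\mu}\log(1+p_k/\sigma_k^2)\le C$ per sample, which may be far below the entropy of the observations.

Two cases are not settled here. For irregular pairs, which form a null set and require $K\ge3$ and a non-product support, we show only that $\mathcal R(\mathcal F)\subseteq\mathcal R^{\rm type}\subseteq\mathcal R(\mathcal G)$. For unrestricted encoders outside the ranges of Theorem 2(b) and (c), the two bounds need not meet.

## 7. Conclusions

We have determined the error-exponent region of type-based DHT over AWGN channels for all regular hypotheses. This corrects the previously stated optimal exponent, which can be too small by an arbitrary factor. The same coupling method gives a converse for all encoders, which is tight on an explicit rectangle of exponents and, for the Bayesian exponent, at all powers when the observations are weakly dependent.

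## Abbreviations

| Abbreviation | Meaning |
|---|---|
| DHT | Distributed hypothesis testing |
| AWGN | Additive white Gaussian noise |
| BPSK | Binary phase shift keying |

## Appendix A. Proof of Proposition 1

A Hamming ball of radius $m/2$ in $\{1,\dots,J\}^m$ has at most $2^mJ^{m/2}$ points. Greedy selection therefore gives at least $(\sqrt J/2)^m\ge|\mathcal X|^{(\mu+1)m}$ words at pairwise distance at least $m/2$. For large $n$, this is at least $|\mathcal X_k|^n$, so $c_k$ exists.

By Hoeffding's inequality, $\hat P_{\mathbf X_k}\notin\mathcal M_k^{(i)}$ has probability at most $2|\mathcal X_k|e^{-2\sqrt n}$ under $\mathsf H_i$. If the two marginals differ, then $\mathcal M_k^{(0)}$ and $\mathcal M_k^{(1)}$ are disjoint for large $n$, and $\pi_0a_{k,0}^2+\pi_1a_{k,1}^2=(1-1/n)p_k$. If they coincide, typical data cost no power. In both cases, for large $n$, the left side of (1) is at most

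$$(1-1/n)p_k+2|\mathcal X_k|J^2n^2e^{-2\sqrt n}\le p_k.$$

For large $n$, every high-power codeword is at Euclidean distance at least $\lambda_n\sqrt{m/2}$ from every other codeword, including the low-power ones. A failure at node $k$ thus requires $\|\mathbf Z_k\|^2\ge\lambda_n^2m/8$. Since $\mathbb E\exp(\|\mathbf Z_k\|^2/(4\sigma_k^2))=2^{m/2}$, this has probability at most $2^{m/2}\exp(-\lambda_n^2m/(32\sigma_k^2))$. A union bound over $k$ finishes the proof.

## Appendix B. Proof of Proposition 2

Let $W_k$ be the average of the entries of $\mathbf Z_k$, divided by $\sqrt{2\mu\sigma_k^2}$. Then $W\sim\mathcal N(0,\mathbf I_K/(2\mu m))$, independently of $\mathbf X$. For $t\in(0,1)$ and large $n$, the upper bound $e^{-nD_i(Q)}$ on the probability of a type $Q$ [13, Section 11.1] gives

$$\mathbb E\big[e^{tn(D_i(\hat P_{\mathbf X})+\|W\|^2)}\,\big|\,\mathsf H_i\big]\le(n+1)^{|\mathcal S|}\Big(1-\frac{tn}{\mu m}\Big)^{-K/2}.$$

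Apply Markov's inequality and then let $t\uparrow1$. It follows that, under $\mathsf H_i$, the event

$$D_i(\hat P_{\mathbf X})+\|W\|^2\le E_i-\epsilon\tag{A1}$$

fails with probability at most $e^{-n(E_i-\epsilon)+o(n)}$.

By Proposition 1, it suffices to show that, for large $n$, the decision is $\mathsf H_i$ whenever decoding succeeds and (A1) holds. When decoding succeeds, the true data $\mathbf x$ are compatible and $\|Y-\xi(\mathbf x)\|\le\|W\|$. For $i=0$, the choice $\mathbf x'=\mathbf x$ therefore satisfies (10).

For $i=1$, suppose that the claim fails for infinitely many $n$. For each such $n$ there are $Y$ and compatible $\mathbf x,\mathbf x'$ satisfying (10) and

$$D_1(\hat P_{\mathbf x})+\|Y-\xi(\mathbf x)\|^2\le E_1-\epsilon.$$

Pass to a subsequence on which all labels are constant and $(\hat P_{\mathbf x'},\hat P_{\mathbf x})\to\mathbf Q$. Set $\tau_k=+$ if $(b_k(\mathbf x'),b_k(\mathbf x))=(0,1)$, set $\tau_k=-$ if this pair is $(1,0)$, and set $\tau_k=0$ otherwise. In the last case, either both labels are $\mathsf c$ and the reports agree, or both marginal types converge to the same $P_k^{(j)}$. Hence $\mathbf Q\in\mathcal F_\tau$.

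By continuity, $D_i(Q^{(i)})\le E_i-\epsilon$. For $k\notin\omega_\tau$, we have $(a_{k,1}-a_{k,0})^2=(1-1/n)p_k/(\pi_0\pi_1)$, so $\|\xi(\mathbf x)-\xi(\mathbf x')\|^2\to s_\tau$. The triangle inequality now gives

$$\sqrt{s_\tau}\le\sum_{i=0}^1\sqrt{E_i-\epsilon-D_i(Q^{(i)})}<\sum_{i=0}^1\sqrt{E_i-D_i(Q^{(i)})},$$

which contradicts (5).

## Appendix C. Proof of Lemma 1

(a) Divide the output of channel $k$ by $\sigma_k$. Given $\mathbf x^{(0)}$ or $\mathbf x^{(1)}$, the center then observes a Gaussian vector with identity covariance, and the two means are at distance $d=\sqrt{2n\rho(\mathbf x^{(0)},\mathbf x^{(1)})}$. Let $\bar\Phi$ be the standard Gaussian tail function. The Neyman–Pearson lemma gives $e^{-n\gamma_1}\ge\bar\Phi(d-\bar\Phi^{-1}(e^{-n\gamma_0}))$, that is,

$$\bar\Phi^{-1}(e^{-n\gamma_0})+\bar\Phi^{-1}(e^{-n\gamma_1})\le d.$$

The claim follows from $\bar\Phi^{-1}(e^{-n\gamma})=(1+o(1))\sqrt{2n\gamma}$.

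(b) For any vectors $u,v$,

$$\pi_0\|u\|^2+\pi_1\|v\|^2=\|\pi_0u+\pi_1v\|^2+\pi_0\pi_1\|u-v\|^2.$$

Taking expectations and using (1) gives $\mathbb E\|g_k(\mathbf X_k)-g_k(\mathbf X_k')\|^2\le mp_k/(\pi_0\pi_1)$. Now apply (2).

## Appendix D. Proof of Lemma 2

(a) Let $\mathcal C$ be the set of $(u,v)=(u^{(0)},u^{(1)},v^{(0)},v^{(1)})\in(\mathbb R_{\ge0}^{\mathcal S})^4$ whose four parts have equal total mass and satisfy (4) with $(u,v)$ in place of $(\mathbf U,\mathbf Q)$. This is a rational polyhedral cone, so it is generated by finitely many integer vectors $z_j=(u_j,v_j)$ [14]. Let $L$ be the product of the absolute values of all nonzero minors of the matrix with columns $u_j$. We use two facts.

1. For every $r\in\mathbb R_{\ge0}^{\mathcal S}$, the point $(r,r,r,r)$ lies in $\mathcal C$. This is immediate from (4).
2. If an integer vector $w$ lies in the cone generated by the $u_j$, then $\mathcal C$ contains an integer point of the form $(Lw,v)$. Indeed, by Carathéodory's theorem, $w=\sum_{j\in I}t_ju_j$ with $t_j\ge0$ and linearly independent $u_j$. Cramer's rule gives $Lt_j\in\mathbb Z$, so $\sum_{j\in I}Lt_jz_j$ is such a point.

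Write $(\mathbf P,\mathbf Q)=\sum_j\nu_jz_j$ with $\nu_j\ge0$, and define

$$(u',v')\triangleq L\sum_j\Big\lfloor\frac{(1-\epsilon)n\nu_j}{L}\Big\rfloor z_j=(1-\epsilon)n(\mathbf P,\mathbf Q)+O(1).$$

Let $r\in\{0,\dots,L-1\}^{\mathcal S}$ be the common residue of $nU_n^{(0)}$ and $nU_n^{(1)}$. Then

$$w\triangleq\frac{n\mathbf U_n-u'-(r,r)}{L}=\frac{\epsilon n}{L}\mathbf P+o(n)$$

is an integer vector whose two parts have equal mass. Since both $P^{(i)}$ are positive on $\mathcal S$, the vector $w$ is positive for large $n$. Its normalization tends to $\mathbf P$ and hence eventually lies in $\Lambda_\tau$. Thus $w$ lies in the cone generated by the $u_j$, and Fact 2 gives an integer point $(Lw,v'')\in\mathcal C$.

The sum $(u',v')+(Lw,v'')+(r,r,r,r)$ is an integer point of $\mathcal C$ of the form $(n\mathbf U_n,n\mathbf V_n)$. Therefore $\mathbf V_n\in\mathcal F_\tau(\mathbf U_n)$ is a pair of $n$-types. Up to $O(1/n)$, each $V_n^{(i)}$ equals $(1-\epsilon)Q^{(i)}$ plus a nonnegative vector of mass $\epsilon$. Hence $\|V_n^{(i)}-Q^{(i)}\|_1\le2\epsilon+O(1/n)$.

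(b) Fix $x_0\in\mathcal S$, and let $\mathbf 1_x$ denote the unit vector at $x$. Modulo $L$, the vector $n\hat U^{(i)}-n\mathbf 1_{x_0}$ is an $n$-step random walk on the finite group $\{z\in(\mathbb Z/L\mathbb Z)^{\mathcal S}:\sum_xz(x)=0\}$. Its steps $\mathbf 1_x-\mathbf 1_{x_0}$, $x\in\mathcal S$, all have positive probability, generate the group, and include zero. The walk is thus irreducible and aperiodic, and its law tends to the uniform law for both $i$.

A maximal coupling makes the two residues equal with probability tending to one. Drawing each type conditionally on its residue gives the required coupling.

## Appendix E. Proof of Proposition 3

All limits are taken along the given sample sizes. Fix $\tau$ and a pair $\mathbf Q$ with $d_i\triangleq D_i(Q^{(i)})<E_i$ for both $i$. Take $\eta>0$ small enough that $\gamma_i\triangleq E_i-d_i-3\eta>0$. In each case below we find, for large $n$, data with

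$$e_i(\mathbf x^{(i)})\le e^{-n\gamma_i}\quad(i=0,1),\qquad\rho(\mathbf x^{(0)},\mathbf x^{(1)})\le s_\tau+o(1).\tag{A2}$$

Lemma 1(a), followed by $\eta\to0$, then gives (5).

(a) Let $\mathbf Q\in\mathcal G_\tau$. Since the joint marginals on $\omega_\tau$ agree, we can couple $\mathbf X^{(0)}\sim(Q^{(0)})^n$ and $\mathbf X^{(1)}\sim(Q^{(1)})^n$ so that $\mathbf X_k^{(0)}=\mathbf X_k^{(1)}$ for every $k\in\omega_\tau$. For every other $k$, the two sequences have laws $(P_k^{(0)})^n$ and $(P_k^{(1)})^n$ in some order. By Lemma 1(b),

$$\mathbb E\rho(\mathbf X^{(0)},\mathbf X^{(1)})\le s_\tau+o(1).$$

Let $B_i\triangleq\{\mathbf x:e_i(\mathbf x)>e^{-n\gamma_i}\}$. Markov's inequality gives $(P^{(i)})^n(B_i)\le\alpha_ie^{n\gamma_i}\le e^{-n(d_i+2\eta)}$ for large $n$. By the law of large numbers,

$$(Q^{(i)})^n(B_i)\le(Q^{(i)})^n\Big\{\log\frac{(Q^{(i)})^n}{(P^{(i)})^n}>n(d_i+\eta)\Big\}+e^{n(d_i+\eta)}(P^{(i)})^n(B_i)\to0.$$

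The event $G=\{\mathbf X^{(0)}\notin B_0,\ \mathbf X^{(1)}\notin B_1\}$ therefore has probability tending to one. It contains an outcome with $\rho\le\mathbb E\rho/\mathbb P(G)$, and this outcome satisfies (A2).

(b) Let $\mathbf Q\in\mathcal F_\tau$. If $|\omega_\tau|\le1$, then $\mathcal F_\tau=\mathcal G_\tau$ and part (a) applies. Otherwise, since $\mathbf P\in\Lambda_\tau$, regularity allows us to use Lemma 2.

Couple $\hat U^{(0)},\hat U^{(1)}$ as in Lemma 2(b). Regarding $g_k$ as a function of the type, set

$$\Xi(\hat{\mathbf U})\triangleq\sum_{k\notin\omega_\tau}\frac{\|g_k(\hat U_k^{(0)})-g_k(\hat U_k^{(1)})\|^2}{2n\sigma_k^2}.$$

Lemma 1(b) gives $\mathbb E\,\Xi\le s_\tau+o(1)$. With probability tending to one, the congruence holds and $\|\hat U^{(i)}-P^{(i)}\|_\infty\le n^{-1/4}$ for both $i$. As in part (a), some outcome $\mathbf U_n$ in this event has $\Xi(\mathbf U_n)\le s_\tau+o(1)$.

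Apply Lemma 2(a), with $\epsilon$ so small that continuity gives $D_i(V_n^{(i)})\le d_i+\eta$. Let $\mathbf x^{(i)}$ be any data of type $V_n^{(i)}$. By (4), the nodes in $\omega_\tau$ send identical codewords on $\mathbf x^{(0)}$ and $\mathbf x^{(1)}$. Every other node sees the two marginals of $\mathbf U_n$ in some order. Hence $\rho(\mathbf x^{(0)},\mathbf x^{(1)})=\Xi(\mathbf U_n)$.

Finally, $e_i$ is constant on each joint type class. The standard lower bound on the probability of a type class [13, Section 11.1] gives

$$e_i(\mathbf x^{(i)})\le(n+1)^{|\mathcal S|}e^{nD_i(V_n^{(i)})}\alpha_i\le e^{-n\gamma_i}$$

for large $n$. This proves (A2).

## Appendix F. Proof of Proposition 4

For equal priors, $s_k=2p_k/(\mu\sigma_k^2)$.

(a) Given a feasible $(\tau,\mathbf Q,\theta)$ in (6), choose $\omega=\omega_\tau$, $R_k=Q_k^{(0)}$ and $\theta_k=(1-2\theta)\sqrt{p_k}$ in (3). The two Gaussian sums become $\theta^2s_\tau$ and $(1-\theta)^2s_\tau$, and the inner minima are at most $D_i(Q^{(i)})$. Thus $E^\odot\le E(\mathcal F)$.

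Now suppose that the hypotheses are products, and take any point in (3) with finite value. Let $\tau$ be $0$ on $\omega$ and $+$ elsewhere, and let $Q^{(i)}=\prod_{k\in\omega}R_k\prod_{k\notin\omega}P_k^{(i)}$. This pair lies in $\mathcal F_\tau$ and attains both inner minima. By the triangle inequality, the two Gaussian sums $A_0,A_1$ satisfy $\sqrt{A_0}+\sqrt{A_1}\ge\sqrt{s_\tau}$. Some $\theta\in[0,1]$ therefore has $\theta^2s_\tau\le A_0$ and $(1-\theta)^2s_\tau\le A_1$, which gives $E(\mathcal F)\le E^\odot$.

(b) The marginals satisfy $P_1^{(0)}(1)=P_2^{(1)}(1)=(1+\delta)/2$ and $P_1^{(1)}(1)=P_2^{(0)}(1)=(1-\delta)/2$. Taking $\omega=\{1\}$, uniform $R_1$ and $\theta_2=0$ in (3) gives

$$E^\odot\le-\tfrac12\log(1-\delta^2)+\delta^2\le2\delta^2.$$

If $\tau_1\ne0$, then $E_\tau(\mathcal F)\ge s_1/4=1$. Suppose that $\tau_1=0$ and $\mathbf Q\in\mathcal F_\tau$, and let $T=X_1-X_2$. By (4),

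$$\mathbb E_{Q^{(0)}}T-\mathbb E_{Q^{(1)}}T=Q_2^{(1)}(1)-Q_2^{(0)}(1)\le\delta.$$

For $t=\log(6/5)$, direct calculation gives $\mathbb E_{P^{(0)}}e^{-tT}=\mathbb E_{P^{(1)}}e^{tT}=1-2\delta/15$. Apply the inequality $D(Q\|P)\ge\mathbb E_Qf-\log\mathbb E_Pe^f$ with $f=-tT$ under $\mathsf H_0$ and $f=tT$ under $\mathsf H_1$. Averaging the two bounds yields

$$\max_iD_i(Q^{(i)})\ge\Big(\frac2{15}-\frac12\log\frac65\Big)\delta>0.042\,\delta>\frac\delta{24}.$$

## Appendix G. Examples for Remark 1

*A reversed pattern can be the only minimizer.* Let $K=2$ with binary observations. Under $P^{(0)}$, let $X_1=1$ with probability $1/4$, and let $X_2=1$ with probability $0.35$ given $X_1=0$ and $0.75$ given $X_1=1$. Obtain $P^{(1)}$ by flipping both bits. Then $P_2^{(0)}(1)=0.45$ and $P_2^{(1)}(1)=0.55$.

Put $v=\frac12\log\frac43$. If $Q_1^{(0)}=Q_1^{(1)}=R$, the chain rule gives

$$\tfrac12\big(D_0(Q^{(0)})+D_1(Q^{(1)})\big)\ge D(R\|\mathrm{Unif})+v\ge v.$$

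Equality holds throughout only when $R$ is uniform and each $Q^{(i)}$ keeps the conditional law of $X_2$ given $X_1$ from $P^{(i)}$. For that pair, both divergences equal $v$, while $Q_2^{(0)}(1)=0.55$ and $Q_2^{(1)}(1)=0.45$. It therefore lies in $\mathcal F_{(0,-)}$, but not in $\mathcal F_{(0,+)}$ or $\mathcal F_{(0,0)}$. Averaging the two terms in (6) and using compactness, we obtain

$$E_{(0,-)}(\mathcal F)=v+s_2/4<E_{(0,+)}(\mathcal F),\qquad E_{(0,0)}(\mathcal F)>v.$$

The last exponent does not depend on the powers. Hence $(0,-)$ is the only minimizer when $s_2$ is small and $s_1$ is large.

*An irregular pair can exceed $E(\mathcal F)$.* Take $K=3$, equal priors and $m=2n$. Let $X_2,X_3$ be uniform bits that agree with probability $q_i$ under $\mathsf H_i$, where $0<q_0<q_1<1$, and let $X_1=X_2+X_3$. Since $\mathbf P\in\mathcal F_{(+,0,0)}$, we have $E(\mathcal F)\le s_1/4$.

Nodes 2 and 3 each send one of their $n+1$ types by orthogonal signals of energy $mp_k$, with error exponent at least $s_k/8$. The center thereby learns the sum $N$ of node 1's observations.

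Node 1 computes $I=\mathbb 1\{|N-n|\le\sqrt n\}$ and its maximum-likelihood decision $B\in\{-1,1\}$, with $B=1$ for $\mathsf H_1$. This decision has an error exponent $C_1>0$. Since $X_1$ has mean $1$ and variance $q_i$, the central limit theorem gives $\mathbb E[BI]\to\kappa$ with $0<|\kappa|<1$, and $\lim\mathbb EI<1$. Consequently, $\mathbb E(B-\kappa I)^2\le1-\kappa^2$ for large $n$.

Node 1 may therefore repeat the symbol $\sqrt{p_1/(1-\kappa^2)}\,(B-\kappa I)$. The center removes the known offset and decodes $B$. The overall exponent is at least

$$\min\Big\{C_1,\ \frac{s_2}8,\ \frac{s_3}8,\ \frac{s_1}{4(1-\kappa^2)}\Big\},$$

which exceeds $s_1/4$ when $s_1$ is small.

## Appendix H. Proof of Theorem 2

(a) The outer bound is Proposition 3(a). For the inner bound, use (9) and (10) with $r_k=\mathbf x_k$. In Appendix B, the compatible data $\mathbf x,\mathbf x'$ now have identical sequences on $\hat\omega$, so $Q_{\hat\omega}^{(0)}=Q_{\hat\omega}^{(1)}$. Each $k\in\omega_\tau\setminus\hat\omega$ has the same label $j\in\{0,1\}$ on both, so $Q_k^{(0)}=Q_k^{(1)}=P_k^{(j)}$. Hence $\mathbf Q\in\mathcal I_\tau$, and the rest of that proof applies unchanged.

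(b) If $\mathbf Q\in\mathcal I_\tau\setminus\mathcal G_\tau$, then some $k\in\omega_\tau$ satisfies

$$Q_k^{(0)}=Q_k^{(1)}\in\{P_k^{(0)},P_k^{(1)}\}.\tag{A3}$$

By data processing, $D_0(Q^{(0)})\ge\Delta_0$ or $D_1(Q^{(1)})\ge\Delta_1$. Such a pair imposes no constraint in Definition 2 when $E_0\le\Delta_0$ and $E_1\le\Delta_1$. The regions therefore coincide on the rectangle, and (13) follows from (7) and Proposition 3(a).

(c) Let $\mathcal O$ be the interior of the set of strictly positive pairs for which $E(\mathcal I)=E(\mathcal G)$ for all positive $s_1,\dots,s_K$. By part (a), (7) and Proposition 3(a), the limit (13) holds on $\mathcal O$.

Let $\mathbf P$ be a positive product pair with distinct marginals at every node, and suppose that $\mathbf P\notin\mathcal O$. Then there are pairs $\mathbf P_j\to\mathbf P$ and channel parameters whose exponents satisfy $E^j(\mathcal I)<E^j(\mathcal G)$. Let $(\tau,\mathbf Q_j,\theta_j)$ attain $E^j(\mathcal I)$. The pair $\mathbf Q_j$ is not in the corresponding set $\mathcal G_\tau$, so it satisfies (A3), relative to $\mathbf P_j$, for some $k\in\omega_\tau$.

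The values $s_\tau\le4E^j(\mathcal I)$ are bounded, because $E^j(\mathcal I)$ is at most the Chernoff information of $\mathbf P_j$. Pass to a subsequence on which $\tau$ and $k$ are fixed and $(\mathbf Q_j,\theta_j,s_\tau)\to(\mathbf Q,\theta,s)$. Put $R_l=Q_l^{(0)}=Q_l^{(1)}$ for $l\in\omega_\tau$, so that $R_k\in\{P_k^{(0)},P_k^{(1)}\}$. Define

$$f_0(R,\theta)=\sum_{l\in\omega_\tau}D(R_l\|P_l^{(0)})+\theta^2s,\qquad f_1(R,\theta)=\sum_{l\in\omega_\tau}D(R_l\|P_l^{(1)})+(1-\theta)^2s.$$

Divergence from a product distribution is at least the sum of the marginal divergences. By continuity,

$$\lim_jE^j(\mathcal I)\ge\max_if_i(R,\theta).$$

For $t\in[0,1]$, the function $(1-t)f_0+tf_1$ is minimized at $(R^t,t)$, where $R_l^t\propto(P_l^{(0)})^{1-t}(P_l^{(1)})^t$. The minimizing $R$ is unique. Along this curve, $f_0=0<f_1$ at $t=0$ and $f_1=0<f_0$ at $t=1$. Hence $f_0(R^t,t)=f_1(R^t,t)\triangleq v$ for some $t\in(0,1)$. Since $R_k^t\notin\{P_k^{(0)},P_k^{(1)}\}$, we have $R\ne R^t$, and so

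$$\lim_jE^j(\mathcal I)\ge(1-t)f_0(R,\theta)+tf_1(R,\theta)>v.$$

On the other hand, let $\tau'$ be $\tau$ with every $-$ replaced by $+$, so that $s_{\tau'}=s_\tau$. The distributions

$$\prod_{l\in\omega_\tau}R_l^t\prod_{l\notin\omega_\tau}(P_j^{(i)})_l,\qquad i=0,1,$$

form a pair in the set $\mathcal G_{\tau'}$ for $\mathbf P_j$. Using this pair with $\theta=t$ in (6) gives $\limsup_jE^j(\mathcal G)\le v$. This contradicts $E^j(\mathcal I)<E^j(\mathcal G)$, so $\mathbf P\in\mathcal O$.

## References

1. Tong, X.; Xu, X.; Huang, S.-L. On the optimal error exponent of type-based distributed hypothesis testing. *Entropy* **2023**, *25*, 1434.
2. Ahlswede, R.; Csiszár, I. Hypothesis testing with communication constraints. *IEEE Trans. Inf. Theory* **1986**, *32*, 533–542.
3. Han, T.S.; Amari, S. Statistical inference under multiterminal data compression. *IEEE Trans. Inf. Theory* **1998**, *44*, 2300–2324.
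4. Han, T.S.; Kobayashi, K. Exponential-type error probabilities for multiterminal hypothesis testing. *IEEE Trans. Inf. Theory* **1989**, *35*, 2–14.
5. Watanabe, S. Neyman–Pearson test for zero-rate multiterminal hypothesis testing. *IEEE Trans. Inf. Theory* **2018**, *64*, 4923–4939.
6. Rahman, M.S.; Wagner, A.B. On the optimality of binning for distributed hypothesis testing. *IEEE Trans. Inf. Theory* **2012**, *58*, 6282–6303.
7. Wu, H.; Watanabe, S. Distributed hypothesis testing against dependence. *arXiv* **2026**, arXiv:2608.24403.
8. Weinberger, N.; Kochman, Y. On the reliability function of distributed hypothesis testing under optimal detection. *IEEE Trans. Inf. Theory* **2019**, *65*, 4940–4965.
9. Weinberger, N.; Kochman, Y.; Wigger, M. Exponent trade-off for hypothesis testing over noisy channels. In Proceedings of the IEEE International Symposium on Information Theory, Paris, France, 2019; pp. 1852–1856.
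10. Sreekumar, S.; Gündüz, D. Distributed hypothesis testing over a noisy channel: Error-exponents trade-off. *arXiv* **2019**, arXiv:1908.07521.
11. Bounhar, A.; Sarkiss, M.; Wigger, M. Distributed detection under stringent resource constraints. *arXiv* **2026**, arXiv:2601.07989.
12. Kim, Y.-H.; Lapidoth, A.; Weissman, T. Error exponents for the Gaussian channel with active noisy feedback. *IEEE Trans. Inf. Theory* **2011**, *57*, 1223–1236.
13. Cover, T.M.; Thomas, J.A. *Elements of Information Theory*, 2nd ed.; Wiley: Hoboken, NJ, USA, 2006.
14. Schrijver, A. *Theory of Linear and Integer Programming*; Wiley: Chichester, UK, 1986.
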